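# A Short Convergence Proof for Private Distributed Nonconvex Optimization, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ou, Wang, Liu and Lu (arXiv:2511.02283) states that their privacy-preserving algorithm DPP² reaches stationarity at rate $\mathcal O(1/K)$. That theorem is false as stated, and so is its companion under the Polyak–Łojasiewicz (P-Ł) condition. On a three-node quadratic problem, the algorithm diverges exponentially for every choice of parameters. We show that multiplying the dual stepsize by any $\sigma\in(0,1)$ repairs it. Under the original assumptions on the objectives, network and noise, the damped algorithm attains both claimed rates and is differentially private. The convergence proof rests on one identity, which makes a single complex vector contract, and on the usual descent inequality.

**Index Terms:** distributed optimization, nonconvex optimization, differential privacy.

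## I. Introduction

In many learning and control tasks, $N$ networked agents must solve

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$

where agent $i$ alone knows the smooth, possibly nonconvex function $f_i$ and communicates only with its neighbors.

Primal-dual methods related to EXTRA [2] have been analyzed for this problem in two main ways. The first builds a potential from an augmented Lagrangian [3] or from coupled primal and dual errors [4]. The second combines descent of the network average with decay of the disagreement. Tang et al. [5] obtain that decay by solving a second-order recurrence with complex roots in each mode. Alghunaim and Yuan [6] obtain it from changes of variables and a similarity transformation of a stable block matrix.

To protect the objectives, Huang, Mitra and Vaidya [7] add decaying Laplace noise to the messages. Ou, Wang, Liu and Lu [1] combine such noise with masking by dual variables in the algorithm DPP². They claim an $\mathcal O(1/K)$ rate [1, Theorem 1] and a linear rate under the P-Ł condition [1, Theorem 2]. Their argument uses a four-term potential with a cross term and nine auxiliary constants. Later methods of Ou and Lu [8], [9] take the dual step at the new primal iterate, so they are different iterations. The perturbations in [9] must also be bounded by a multiple of the last step, which excludes Laplace noise.

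We seek a simple proof of the guarantees in [1]. **The convergence theorems cannot be proved as stated, because they are false.** Our results are as follows.

1. **Counterexample.** Theorems 1 and 2 of [1] fail, and no adjustment of their constants or parameter ranges can save them (Proposition 1).
2. **Corrected theorems.** With a damped dual step and two parameter inequalities, both rates hold under the assumptions of [1] (Theorems 1 and 2). No extra communication is needed.
3. **Short proof.** Both rates follow from two lemmas, with no eigenbasis, similarity matrix or cross term to tune. The only outside fact used from optimization is the descent inequality for smooth functions.
4. **Privacy.** Damping does not affect the privacy bound (Theorem 3).

The closest proofs are those of [5] and [6], from which we take the split into average and disagreement and the use of complex roots. Our simplification is to write the contracting coordinate in closed form, using the gradient at the actual iterate. The only nonlinear forcing is then one gradient increment, and no change of coordinates has to be inverted or estimated.

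The cause of the failure also has precedents. By [10, Lemma 3], taking the dual step at the old iterate amounts to subtracting the dual stepsize from the penalty. In DPP² the two are equal, so no penalty remains. Stability problems of unpenalized primal-dual networks were reported in [11]. Dual stepsizes below the penalty already occur in [2], [4].

Sections II and III give the setting, the algorithm and the counterexample. Sections IV and V treat convergence and privacy, Section VI gives a numerical instance, and Section VII concludes. The proofs are in the Appendix.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a real or complex vector, or the induced matrix norm. We write $\iota=\sqrt{-1}$, and $\mathbf A^*$ for the conjugate transpose. Bold vectors stack the $N$ local vectors. The averaging projection is $\mathbf J=\frac1N\mathbf 1\mathbf 1^{\mathsf T}\otimes\mathbf I_d$, and $\mathbf K=\mathbf I-\mathbf J$. The law $\operatorname{Lap}(s)$ has density $e^{-|t|/s}/(2s)$ and variance $2s^2$.

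## II. Problem Formulation

### A. Distributed Optimization Problem

The network is a connected undirected graph on $N\ge2$ nodes. Let $\mathbf L=\mathbf P\otimes\mathbf I_d$, where $\mathbf P$ is symmetric and $p_{ij}=0$ for distinct nonadjacent nodes. The assumptions are those of [1].

**Assumption 1.** Each $\nabla f_i$ is $M$-Lipschitz.

**Assumption 2.** $f^*:=\inf f>-\infty$.

**Assumption 3.** $\mathbf P\succeq0$, and its null space is spanned by $\mathbf 1$.

Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest positive eigenvalues of $\mathbf P$. With $\tilde f(\mathbf x)=\sum_i f_i(x_i)$, put

$$\mathbf g^k=\nabla\tilde f(\mathbf x^k),\qquad \bar{\mathbf g}^k=\mathbf J\mathbf g^k,\qquad \bar x^k=\frac1N\sum_i x_i^k .$$

The optimality gap of [1] is

$$\hat W^k=\|\mathbf K\mathbf x^k\|^2+\frac1N\Big\|\sum_i\nabla f_i(x_i^k)\Big\|^2=\|\mathbf K\mathbf x^k\|^2+\|\bar{\mathbf g}^k\|^2.\tag{2}$$

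### B. Differential Privacy

An eavesdropper sees the list $\mathcal O$ of transmitted messages.

**Definition 1.** Two families $F^{(1)},F^{(2)}$ of objectives satisfying Assumption 1 are *$\delta$-adjacent at $i_0$* if they agree at all other nodes and $\sup_x\|\nabla f^{(1)}_{i_0}(x)-\nabla f^{(2)}_{i_0}(x)\|\le\delta$.

**Definition 2.** An algorithm is *$\epsilon$-differentially private for node $i_0$* if, for every such pair and every measurable set $\mathcal A$,

$$\mathbb P(\mathcal O\in\mathcal A\mid F^{(1)})\le e^\epsilon\,\mathbb P(\mathcal O\in\mathcal A\mid F^{(2)}).$$

We will bound the ratio of densities pointwise. Under equal priors, this also gives the posterior form of the definition used in [1].

## III. Algorithm Development

### A. DPP² with a Damped Dual Step

Fix $\rho,\alpha>0$, $0\le\beta<\alpha/\bar\lambda$, $\sigma\in(0,1]$ and a sequence $\eta^k\in(0,1)$. From any $\mathbf x^0$ and $\mathbf d^0=\mathbf q^0=\mathbf 0$, iterate

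$$\mathbf y^k=\mathbf x^k+(1-\eta^k)\mathbf d^k+\mathbf w^k,\tag{3}$$

$$\mathbf z^k=\mathbf g^k+\eta^k\mathbf q^k+\rho\mathbf L\mathbf y^k+\mathbf e^k,\tag{4}$$

$$\mathbf x^{k+1}=\mathbf x^k+\mathbf w^k-\alpha(\mathbf z^k-\mathbf e^k)+\beta\mathbf L\mathbf z^k,\tag{5}$$

$$\begin{aligned}\mathbf d^{k+1}&=(1-\sigma)\mathbf d^k+\sigma(\eta^k\mathbf d^k+\mathbf y^k),\\ \mathbf q^{k+1}&=(1-\sigma)\mathbf q^k+\sigma(\eta^k\mathbf q^k+\rho\mathbf L\mathbf y^k).\end{aligned}\tag{6}$$

**The case $\sigma=1$ is exactly DPP².** For every $\sigma$, node $i$ transmits only $y_i^k$ and $z_i^k$.

All noise coordinates are independent. Those of $w_i^k$ have law $\operatorname{Lap}(u_{w,i}r_i^k)$ and those of $e_i^k$ have law $\operatorname{Lap}(u_{e,i}r_i^k)$, where $u_{w,i},u_{e,i}>0$ and $r_i\in(0,1)$. Put $\bar u=\max_i\{u_{w,i},u_{e,i}\}$ and $\bar r=\max_i r_i$.

Let $\mathbf G=\alpha\mathbf I-\beta\mathbf L$, so that $0\prec\mathbf G\preceq\alpha\mathbf I$. Induction in (6) gives $\mathbf q^k=\rho\mathbf L\mathbf d^k$. Hence $\mathbf J\mathbf q^k=\mathbf 0$ and $\eta^k\mathbf q^k+\rho\mathbf L\mathbf y^k=\mathbf q^k+\rho\mathbf L(\mathbf x^k+\mathbf w^k)$. The iteration becomes

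$$\mathbf x^{k+1}=\mathbf x^k+\mathbf w^k-\mathbf G\big(\mathbf g^k+\mathbf q^k+\rho\mathbf L(\mathbf x^k+\mathbf w^k)\big)+\beta\mathbf L\mathbf e^k,\tag{7}$$

$$\mathbf q^{k+1}=\mathbf q^k+\sigma\rho\mathbf L(\mathbf x^k+\mathbf w^k).\tag{8}$$

For $\sigma=1$, these are [1, (20)–(21)].

### B. Failure of the Undamped Step

**Proposition 1.** *Let Assumption 3 hold, and let $d=1$ and $f_i(x)=a_ix^2/2$. Suppose a unit vector $v$ satisfies $\mathbf Pv=\lambda v$ with $\lambda>0$, and $a_iv_i=-mv_i$ for all $i$ and some $m\in\mathbb R$. Put*

$$\hat\alpha=\alpha-\beta\lambda>0,\qquad \chi=1+\hat\alpha\big(m-(1-\sigma)\rho\lambda\big).$$

*Then, with or without noise, for all $k\ge0$,*

$$\sum_{j=k}^{k+2}\mathbb E\|\mathbf K\mathbf x^j\|^2\ \ge\ \hat\alpha\sigma\rho\lambda\,\langle v,\mathbf x^0\rangle^2\,\chi^k.\tag{9}$$

*Proof.* See Appendix A.

Take $\sigma=1$ and $\langle v,\mathbf x^0\rangle\ne0$. Both examples below satisfy Assumptions 1–3.

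**Example 1.** On any graph, let all $f_i=0$. Then $\chi=1$, so the average of $\mathbb E\hat W^k$ does not tend to zero.

**Example 2.** Let $\mathbf P$ be the Laplacian of the three-node path, and let $(a_1,a_2,a_3)=(-1,3,-1)$. The sum $f(x)=x^2/2$ is strongly convex and satisfies the P-Ł condition. The vector $v=(1,0,-1)^{\mathsf T}/\sqrt2$ has $\lambda=m=1$. Thus $\chi=1+\alpha-\beta>1$, and the right side of (9) grows exponentially.

Theorems 1 and 2 of [1] each imply $\sum_k\mathbb E\|\mathbf K\mathbf x^k\|^2<\infty$. Example 2 contradicts this for all parameters, and Section VI exhibits parameters that satisfy the hypotheses of [1]. Both theorems are therefore false.

**Remark 1.** The proof in [1] fails at the estimate of $\frac12\|\mathbf x^{k+1}\|_{\mathbf K}^2$ in its Appendix A. When $\mathbf K\mathbf x^k=\mathbf 0$ and the noise vanishes, that estimate reads

$$\tfrac12\|\mathbf K\mathbf G(\mathbf g^k+\mathbf q^k)\|^2\le\tfrac{5\gamma}2\|\mathbf K\mathbf G(\mathbf g^k+\mathbf q^k)\|^2,$$

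whereas [1, (24)] forces the auxiliary constant $\gamma$ to be less than $1/5$.

## IV. Convergence Analysis

In this section $0<\sigma<1$. The matrix $\mathbf B=\frac\rho2\mathbf G\mathbf L$ is symmetric and positive semidefinite, with the same null space as $\mathbf L$. Let $b$ be its smallest positive eigenvalue, and let $\tau=(1-\sigma)b$. We require

$$\mathbf B\preceq\sigma\mathbf I,\qquad \alpha M\le\tau/3.\tag{10}$$

These conditions can always be met by taking first a large penalty and then small stepsizes:

$$\rho\ge\frac{12M}{(1-\sigma)\underline\lambda},\qquad \alpha\le\frac{2\sigma}{\rho\bar\lambda},\qquad \beta\le\frac{\alpha}{2\bar\lambda}.\tag{11}$$

Indeed, (11) gives $\|\mathbf B\|\le\rho\alpha\bar\lambda/2\le\sigma$ and $b\ge\rho\alpha\underline\lambda/4\ge3\alpha M/(1-\sigma)$.

### A. Stationarity Guarantee

With the gradients frozen and no noise, the increments of (7)–(8) have characteristic equation $\boldsymbol\Lambda^2+2\mathbf B\boldsymbol\Lambda+2\sigma\mathbf B=0$. We use one of its roots to merge the primal and dual errors into one vector:

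$$\mathbf C=(2\sigma\mathbf B-\mathbf B^2)^{1/2},\qquad \boldsymbol\Lambda=-\mathbf B+\iota\mathbf C,\qquad \boldsymbol\psi^k=\boldsymbol\Lambda\mathbf x^k-\mathbf K\mathbf G(\mathbf g^k+\mathbf q^k).\tag{12}$$

This vector dominates the consensus error and contracts. Write $\omega_k=\|\mathbf w^k\|+\alpha\|\mathbf e^k\|$.

**Lemma 1.** *Under Assumptions 1 and 3 and condition (10), we have $\sigma b\|\mathbf K\mathbf x^k\|^2\le\|\boldsymbol\psi^k\|^2$ and*

$$\|\boldsymbol\psi^{k+1}\|\le\Big(1-\frac\tau2\Big)\|\boldsymbol\psi^k\|+\frac{\tau\alpha}3\|\bar{\mathbf g}^k\|+\frac72\,\omega_k.\tag{13}$$

*Proof.* See Appendix B.

Adding the objective value gives a potential. Define

$$V^k=f(\bar x^k)-f^*+\frac{\|\boldsymbol\psi^k\|^2}{2\alpha\tau}\ \ge0,\qquad D=\frac{100Nd(1+\alpha^2)\bar u^2}{\alpha\tau^2}.\tag{14}$$

**Lemma 2.** *Under Assumptions 1–3 and condition (10),*

$$\mathbb EV^{k+1}\le\mathbb E\Big[V^k-\frac{\|\boldsymbol\psi^k\|^2}{6\alpha}-\frac\alpha5\|\bar{\mathbf g}^k\|^2-\frac\alpha{2N}\|\nabla f(\bar x^k)\|^2\Big]+D\bar r^{2k}.\tag{15}$$

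*Proof.* See Appendix C.

Summing (15) yields the corrected main theorem.

**Theorem 1.** *Let Assumptions 1–3 and condition (10) hold, and put $c=\min\{\sigma b/(6\alpha),\ \alpha/5\}$. For every $\mathbf x^0$ and every $K\ge0$, the iterates of (3)–(6) satisfy*

$$\frac1{K+1}\sum_{k=0}^K\mathbb E\hat W^k\le\frac1{c\,(K+1)}\Big(V^0+\frac D{1-\bar r^2}\Big).$$

*Moreover, $\hat W^k\to0$ almost surely.*

*Proof.* See Appendix D.

**Remark 2.** Besides the damping, the parameter conditions and constants differ from those of [1]. Three of their features cannot be avoided.

- *The penalty must scale as in (11).* Example 2 has $M=3$ and $\underline\lambda=1$. By (9), it fails to converge whenever $(1-\sigma)\rho\underline\lambda\le M/3$. As a general condition, the bound on $\rho$ is thus sharp up to an absolute factor.
- *The constant must involve $\mathbf K\mathbf g^0$, as $V^0$ does.* If all nodes start at a minimizer of $f$, the constant stated in [1] tends to zero with $\bar u$. Yet $\mathbb E\hat W^1\ge\|\mathbf G\mathbf K\mathbf g^0\|^2$ by (7).
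- *The noise term must involve $d$.* If all $f_i=0$ and $\mathbf x^0=\mathbf 0$, then $\mathbb E\hat W^1$ is proportional to $d$.

### B. Global Optimum Guarantee

**Assumption 4.** For some $\nu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.

Under this P-Ł condition, the decrease in (15) is at least a fixed fraction of $V^k$.

**Theorem 2.** *Let Assumptions 1–4 and condition (10) hold, and put $\mu=\min\{\tau/3,\ \alpha\nu/N\}$. For every $\theta\in[1-\mu,1)$ with $\theta>\bar r^2$ and every $k\ge0$,*

$$\mathbb E\big[\|\mathbf K\mathbf x^k\|^2+f(\bar x^k)-f^*\big]\le\max\Big\{1,\frac{2\alpha(1-\sigma)}\sigma\Big\}\Big(V^0+\frac D{\theta-\bar r^2}\Big)\theta^k .$$

*Proof.* See Appendix E.

## V. Differential Privacy

The next bound covers both the damped and the original algorithm. Its proof is the fixed-observation argument of [7] with the sensitivity recursion of [1]. We include it to verify that $\sigma$ plays no role.

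**Theorem 3.** *Let Assumption 1 hold, and let $\sigma\in(0,1]$ and $\alpha M<1$. For the observation $\mathcal O=(\mathbf y^k,\mathbf z^k)_{k=0}^K$, the algorithm (3)–(6) is $\epsilon$-differentially private for node $i_0$ whenever*

$$\sqrt d\,\Big(\frac1{\alpha u_{e,i_0}}+\frac1{u_{w,i_0}}\Big)\frac{\alpha\delta}{1-\alpha M}\sum_{k=0}^Kr_{i_0}^{-k}\le\epsilon .$$

*Proof.* See Appendix F.

The condition in [1, Theorem 3] is the same, except that its sum starts at $k=1$. Since $\sum_{k=0}^{K-1}r_{i_0}^{-k}\le\sum_{k=1}^Kr_{i_0}^{-k}$, that condition protects the first $K$ rounds. We count round $0$ because $\mathbf z^0$ already depends on the gradients. As in [1], the guarantee is for a finite horizon.

## VI. Numerical Example

The following values can be checked by hand. In Example 2, $\mathbf P$ has eigenvalues $0,1,3$, and $M=3$, $\nu=1$. Choose

$$\rho=48,\qquad \alpha=1.25\times10^{-5},\qquad \beta=2.5\times10^{-6},\qquad \mathbf x^0=(1,0,-1)^{\mathsf T}.$$

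These parameters satisfy [1, (24)–(27)]. In the notation of that paper, $\bar\lambda_{\mathbf G}=10^{-5}$, $\kappa_{\mathbf L}=3$, $\kappa_{\mathbf G}=2$ and $\bar c_\alpha=5/4$. Take $\bar c_\theta=1/4$ and $\gamma=1/40$. The lower bounds on $\rho$ are then $\xi_8=107/3$ and $\xi_9=4$. The three upper bounds on $\bar\lambda_{\mathbf G}$ exceed $3\times10^{-5}$, $0.6$ and $2\times10^{-3}$, and $\alpha<\xi_6/\xi_7=1/390$.

With $\sigma=1$, Proposition 1 gives

$$\sum_{j=k}^{k+2}\mathbb E\hat W^j\ge9.6\times10^{-4}\,(1+10^{-5})^k .$$

Now keep these values and set $\sigma=1/2$. The positive eigenvalues of $\mathbf B$ are $2.4\times10^{-4}$ and $3.6\times10^{-4}$, and $\alpha M=3.75\times10^{-5}\le4\times10^{-5}=\tau/3$. So (10) holds, and Theorem 2 gives linear convergence.

## VII. Conclusions

DPP² does not have the convergence guarantees claimed in [1], because its dual step cancels its penalty. Any damping of that step restores both rates under (10), with the same communication cost and privacy bound. In the coordinate (12), the analysis reduces to one contraction and one descent inequality.

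## Appendix

### A. Proof of Proposition 1

Let $X_k=\mathbb E\langle v,\mathbf x^k\rangle$ and $Q_k=\mathbb E\langle v,\mathbf q^k\rangle$. The noise is centered and $\langle v,\mathbf g^k\rangle=-m\langle v,\mathbf x^k\rangle$, so (7)–(8) give

$$\begin{pmatrix}X_{k+1}\\Q_{k+1}\end{pmatrix}=\begin{pmatrix}1+\hat\alpha(m-\rho\lambda)&-\hat\alpha\\ \sigma\rho\lambda&1\end{pmatrix}\begin{pmatrix}X_k\\Q_k\end{pmatrix},\qquad Q_0=0.$$

This matrix has determinant $\chi$ and trace $t=2+\hat\alpha(m-\rho\lambda)$. Hence $X_{k+2}=tX_{k+1}-\chi X_k$. The quantity $S_k=X_{k+1}^2-X_kX_{k+2}$ therefore satisfies

$$S_{k+1}=X_{k+2}(X_{k+2}-tX_{k+1})+\chi X_{k+1}^2=\chi S_k .$$

Since $X_1=(t-1)X_0$, we have $S_0=(1-t+\chi)X_0^2=\hat\alpha\sigma\rho\lambda X_0^2$. Finally, $S_k\le X_k^2+X_{k+1}^2+X_{k+2}^2$, and $X_j^2\le\mathbb E\|\mathbf K\mathbf x^j\|^2$ because $v\perp\mathbf 1$. ∎

### B. Proof of Lemma 1

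The real symmetric matrices $\mathbf B$ and $\mathbf C$ commute, vanish on the range of $\mathbf J$, and satisfy $\mathbf B^2+\mathbf C^2=2\sigma\mathbf B$. Thus

$$\boldsymbol\Lambda^2+2\mathbf B\boldsymbol\Lambda+2\sigma\mathbf B=0,\qquad \boldsymbol\Lambda^*\boldsymbol\Lambda=2\sigma\mathbf B,\qquad (\mathbf I+\boldsymbol\Lambda)^*(\mathbf I+\boldsymbol\Lambda)=\mathbf I-2(1-\sigma)\mathbf B.\tag{16}$$

By (10), $\tau\le\sigma(1-\sigma)\le1/4$ and $\mathbf C^2\succeq\sigma\mathbf B\succeq\mathbf B^2$. Since $\operatorname{Im}\boldsymbol\psi^k=\mathbf C\mathbf x^k$, we obtain the first claim of the lemma, and also $\|\mathbf B\mathbf x^k\|\le\|\operatorname{Im}\boldsymbol\psi^k\|$.

Put $\mathbf n^k=(\mathbf I-2\mathbf B)\mathbf w^k+\beta\mathbf L\mathbf e^k$, so that $\|\mathbf n^k\|\le\omega_k$. As $\mathbf J\mathbf G(\mathbf g^k+\mathbf q^k)=\alpha\bar{\mathbf g}^k$, equation (7) says

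$$\mathbf x^{k+1}-\mathbf x^k=\boldsymbol\psi^k-(\boldsymbol\Lambda+2\mathbf B)\mathbf x^k-\alpha\bar{\mathbf g}^k+\mathbf n^k.\tag{17}$$

By (8) and (12),

$$\boldsymbol\psi^{k+1}-\boldsymbol\psi^k=\boldsymbol\Lambda(\mathbf x^{k+1}-\mathbf x^k)-2\sigma\mathbf B(\mathbf x^k+\mathbf w^k)-\mathbf K\mathbf G(\mathbf g^{k+1}-\mathbf g^k).$$

Substitute (17). We have $\boldsymbol\Lambda\bar{\mathbf g}^k=\mathbf 0$, and the terms in $\mathbf x^k$ cancel by (16). This leaves the key identity

$$\boxed{\ \boldsymbol\psi^{k+1}=(\mathbf I+\boldsymbol\Lambda)\boldsymbol\psi^k-\mathbf K\mathbf G(\mathbf g^{k+1}-\mathbf g^k)+\big(\boldsymbol\Lambda\mathbf n^k-2\sigma\mathbf B\mathbf w^k\big).\ }$$

We bound its three terms.

- Since $\boldsymbol\psi^k=\mathbf K\boldsymbol\psi^k$, (16) bounds the first by $\sqrt{1-2\tau}\,\|\boldsymbol\psi^k\|\le(1-\tau)\|\boldsymbol\psi^k\|$.
- The second has norm at most $\alpha M\|\mathbf x^{k+1}-\mathbf x^k\|\le\frac\tau3\|\mathbf x^{k+1}-\mathbf x^k\|$. Taking real parts in (17),
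$$\|\mathbf x^{k+1}-\mathbf x^k\|=\|\operatorname{Re}\boldsymbol\psi^k-\mathbf B\mathbf x^k-\alpha\bar{\mathbf g}^k+\mathbf n^k\|\le\sqrt2\,\|\boldsymbol\psi^k\|+\alpha\|\bar{\mathbf g}^k\|+\omega_k .$$
- The third has norm at most $(\sqrt2+2)\omega_k$, because $\|\boldsymbol\Lambda\|^2=\|2\sigma\mathbf B\|\le2$.

Now (13) follows from $\sqrt2/3<1/2$ and $\sqrt2+2+1/12<7/2$. ∎

### C. Proof of Lemma 2

All expectations below are finite, since the gradients are Lipschitz and the noise has finite variance.

Square (13), using $((1-t)p+s_1+s_2)^2\le(1-t)p^2+2(s_1^2+s_2^2)/t$ with $t=\tau/2$. Dividing by $2\alpha\tau$ gives

$$\frac{\|\boldsymbol\psi^{k+1}\|^2-\|\boldsymbol\psi^k\|^2}{2\alpha\tau}\le-\frac{\|\boldsymbol\psi^k\|^2}{4\alpha}+\frac{2\alpha}9\|\bar{\mathbf g}^k\|^2+\frac{49\,\omega_k^2}{2\alpha\tau^2}.\tag{18}$$

Let $\mathbf h^k=\mathbf J\nabla\tilde f(\mathbf J\mathbf x^k)$, so that $\|\mathbf h^k\|^2=\|\nabla f(\bar x^k)\|^2/N$. By Lemma 1, (10) and $\tau^2\le b^2\le\sigma b$,

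$$\|\mathbf h^k-\bar{\mathbf g}^k\|^2\le M^2\|\mathbf K\mathbf x^k\|^2\le\frac{\|\boldsymbol\psi^k\|^2}{9\alpha^2}.$$

By (7), $\mathbf J\mathbf x^{k+1}=\mathbf J\mathbf x^k-\alpha\bar{\mathbf g}^k+\mathbf J\mathbf w^k$, where $\mathbf w^k$ is centered and independent of $\mathbf x^k$. The descent inequality $\tilde f(\mathbf x+\mathbf s)\le\tilde f(\mathbf x)+\langle\nabla\tilde f(\mathbf x),\mathbf s\rangle+\frac M2\|\mathbf s\|^2$ then yields

$$\begin{aligned}\mathbb E\big[f(\bar x^{k+1})-f(\bar x^k)\big]&\le\mathbb E\Big[-\alpha\langle\mathbf h^k,\bar{\mathbf g}^k\rangle+\frac{M\alpha^2}2\|\bar{\mathbf g}^k\|^2+\frac M2\|\mathbf w^k\|^2\Big]\\&\le\mathbb E\Big[\frac{\|\boldsymbol\psi^k\|^2}{18\alpha}-\frac\alpha2\|\mathbf h^k\|^2-\frac{11\alpha}{24}\|\bar{\mathbf g}^k\|^2+\frac{\omega_k^2}{2\alpha\tau^2}\Big].\end{aligned}\tag{19}$$

The second line uses $-2\langle\mathbf h,\bar{\mathbf g}\rangle=\|\mathbf h-\bar{\mathbf g}\|^2-\|\mathbf h\|^2-\|\bar{\mathbf g}\|^2$ and $\alpha M\le1/12$.

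Add the expectation of (18) to (19). Since $\frac14-\frac1{18}>\frac16$, $\frac{11}{24}-\frac29>\frac15$ and $\mathbb E\omega_k^2\le4Nd(1+\alpha^2)\bar u^2\bar r^{2k}$, we obtain (15). ∎

### D. Proof of Theorem 1

By (2) and the two lemmas, $c\,\mathbb E\hat W^k\le\mathbb EV^k-\mathbb EV^{k+1}+D\bar r^{2k}$. Sum over $0\le k\le K$ and use $V^{K+1}\ge0$. Letting $K\to\infty$ shows that $\sum_k\hat W^k$ has finite expectation, so $\hat W^k\to0$ almost surely. ∎

### E. Proof of Theorem 2

By (15) and Assumption 4, $\mathbb EV^{k+1}\le(1-\mu)\mathbb EV^k+D\bar r^{2k}\le\theta\,\mathbb EV^k+D\bar r^{2k}$. Hence

$$\mathbb EV^k\le\theta^kV^0+D\sum_{j<k}\theta^{k-1-j}\bar r^{2j}\le\theta^k\Big(V^0+\frac D{\theta-\bar r^2}\Big).$$

Lemma 1 gives $\|\mathbf K\mathbf x^k\|^2\le\frac{2\alpha(1-\sigma)}\sigma\cdot\frac{\|\boldsymbol\psi^k\|^2}{2\alpha\tau}$, and the claim follows from (14). ∎

### F. Proof of Theorem 3

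Fix a value of $\mathcal O$. By (6), the earlier messages determine $\mathbf d^k$ and $\mathbf q^k$ regardless of the objectives. Rearranging (3)–(5) gives

$$\begin{aligned}\mathbf w^k&=\big[\mathbf y^k-(1-\eta^k)\mathbf d^k\big]-\mathbf x^k,\\ \mathbf e^k&=\big[\mathbf z^k-\eta^k\mathbf q^k-\rho\mathbf L\mathbf y^k\big]-\mathbf g^k,\\ \mathbf x^{k+1}&=\big[\mathbf y^k-(1-\eta^k)\mathbf d^k-\alpha(\eta^k\mathbf q^k+\rho\mathbf L\mathbf y^k)+\beta\mathbf L\mathbf z^k\big]-\alpha\mathbf g^k,\end{aligned}$$

where the brackets depend only on the messages. For each family of objectives, the earlier messages thus determine $\mathbf x^k$. Given those messages, the map $(\mathbf w^k,\mathbf e^k)\mapsto(\mathbf y^k,\mathbf z^k)$ is affine with determinant one. The density of $\mathcal O$ is therefore the product of the Laplace densities at the displayed noise values.

Let $\Delta$ denote the difference between two adjacent families at this observation. Then

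$$\Delta\mathbf w^k=-\Delta\mathbf x^k,\qquad \Delta\mathbf e^k=-\Delta\mathbf g^k,\qquad \Delta\mathbf x^{k+1}=-\alpha\Delta\mathbf g^k,\qquad \Delta\mathbf x^0=\mathbf 0.$$

By induction, these differences vanish at every node other than $i_0$. At $i_0$ we have $\|\Delta g_{i_0}^k\|\le\delta+M\|\Delta x_{i_0}^k\|$, so another induction gives

$$\|\Delta g^k_{i_0}\|\le\frac\delta{1-\alpha M},\qquad \|\Delta x^k_{i_0}\|\le\frac{\alpha\delta}{1-\alpha M}.$$

Shifting the argument of a product of $d$ Laplace densities of scale $s$ by a vector $p$ changes its logarithm by at most $\|p\|_1/s\le\sqrt d\,\|p\|/s$. Summing over both noises and over $0\le k\le K$ bounds the log-ratio of the two densities by $\epsilon$. Integrating over $\mathcal A$ completes the proof. ∎
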